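# Lower Bounds on the Size of Max-Margin Programs with Kernelized Nodes and Shared Clique Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-margin Markov network is trained by a factored quadratic program with one constraint for every assignment to every clique in the training set. In applications, the cliques share one table of weights, so the program has many more constraints than the model has parameters. We ask whether a smaller program can describe the same hinge loss as a function of the weights. We assume Hamming loss, unrestricted shared tables, and a node kernel whose Gram matrix on the training nodes is nonsingular. For every training set of sequences or trees with $K$ labels, we show that an exact program with linear constraints needs $K(K-1)$ inequalities per edge. The factored program uses $K^2$. We then consider triangulated networks of bounded degree whose maximal cliques have a fixed size. For $K\ge3$, the factored program is optimal on these networks up to a constant factor among exact programs with linear constraints. When the number of nodes and $K$ are polynomially related, it remains optimal up to polylogarithmic factors even if we allow a small constant error *per label* on bounded potentials, and arbitrary convex constraints of bounded arity. The bounds use no complexity assumptions.

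**Keywords:** Markov networks, large-margin classification, parameter sharing, extended formulations, lower bounds

## 1. Introduction

In structured classification, the true labeling of an example must outscore exponentially many alternatives. Taskar, Guestrin, Chatalbashev and Koller showed that for Markov networks of low tree-width, these requirements can be written as a quadratic program (QP) of polynomial size. For a sequence model with $K$ labels, this *factored QP* has about $K^2$ constraints for each pair of adjacent positions in the training set.

If each edge had its own weights, this size would simply match the number of parameters. In practice, however, all edges share one transition table. Consider the handwriting experiment of Taskar et al., with about 600 training words, 8 letters per word and $K=26$. Even when the kernel lets every image have arbitrary label scores, the model has about 125,000 free parameters. The factored QP has about 2.8 million constraints, and each entry of the table appears in thousands of them. It is natural to look for a formulation that handles the table once for the whole training set.

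We show that this is essentially impossible when the node kernel has a nonsingular Gram matrix. On every training set of sequences or trees, a system of linear constraints that describes the hinge loss exactly needs $K(K-1)$ inequalities per edge, whatever auxiliary variables it introduces. With 26 labels, less than 4% of the constraints can be saved. We give a corresponding bound for shared tables on larger cliques, which is tight up to a constant for triangulated networks of bounded degree.

For learning, an approximation of the hinge loss would often suffice. The loss is a sum over the training set, so the relevant tolerance grows linearly with the amount of data. We prove a lower bound at this scale. Suppose the training set contains $N$ disjoint, mutually non-adjacent maximal cliques of a fixed size $d$, with $N$ and $K$ polynomially related. Then approximating the loss within $2^{-d-2}N$ for all bounded potentials requires $NK^d$ constraints, up to polylogarithmic factors. The constraints may be arbitrary convex conditions on a bounded number of linear forms. To our knowledge, the best bound previously available for this setting is the number of parameters, which is of order $NK+K^d$ for chains.

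In Sec. 2 we describe the model, and in Sec. 3 we define the formulations to which our bounds apply. We treat sequences and trees in Sec. 4, higher-order networks in Sec. 5, and approximation in Sec. 6. Related work (Sec. 7) and a discussion (Sec. 8) follow. The proofs are in the appendices.

## 2. Max-margin estimation with shared weights

### 2.1 The model

We regard the whole training set as one graph, the disjoint union of the graphs of the examples. Let $\mathcal V$ be its nodes and $\mathcal C$ its maximal cliques, each listed in a fixed order. We assume that no node is isolated. Every node takes a label in $[K]=\{1,\dots,K\}$, and $\mathbf y^*$ is the true labeling.

Node $v$ has a feature vector $\mathbf x_v$, possibly given through a kernel. The weights $\mathbf w$ consist of a vector $\mathbf w_k$ in the span of the features for each label $k$, and one table $W_d:[K]^d\to\mathbb R$ for each clique size $d$. With Hamming loss, the loss-augmented score of a labeling is

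$$\theta_{\mathbf w}(\mathbf y)=\sum_{v\in\mathcal V}\theta_v(y_v)+\sum_{c\in\mathcal C}W_{|c|}(\mathbf y_c),\qquad \theta_v(k)=\mathbf w_k^\top\mathbf x_v+\mathbb 1(k\ne y_v^*).$$

Training minimizes $\frac12\|\mathbf w\|^2+C\,H(\mathbf w)$, where

$$H(\mathbf w)=\max_{\mathbf y}\theta_{\mathbf w}(\mathbf y)-\theta_{\mathbf w}(\mathbf y^*)$$

is the sum of the hinge losses of the examples.

**Assumption 2.1** *The Gram matrix of the vectors $\mathbf x_v$, $v\in\mathcal V$, is nonsingular.*

This holds, for example, for a Gaussian kernel on distinct inputs. It implies that the *node scores* $\theta_v(k)$ can be given arbitrary values. Some assumption on the data is necessary, since a training set that repeats a single example needs only one copy of its constraints.

### 2.2 The factored QP

Suppose the graph is triangulated. Root a junction tree in each component, and assign each node to one clique containing it. The factored QP, with only maximal cliques retained, minimizes $\frac12\|\mathbf w\|^2+C\xi$ subject to

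$$m_c(\mathbf y_{c\cap\mathrm{parent}(c)})\ \ge\ W_{|c|}(\mathbf y_c)+\sum_{v\text{ assigned to }c}\theta_v(y_v)+\sum_{c'\text{ child of }c}m_{c'}(\mathbf y_{c'\cap c}),\qquad\forall c,\ \forall\mathbf y_c,$$

and $\xi+\theta_{\mathbf w}(\mathbf y^*)=\sum_{c\text{ root}}m_c$. The message $m_c$ of a root is a scalar. The number of inequalities is

$$s_0=\sum_{c\in\mathcal C}K^{|c|}.$$

## 3. Formulations

The constraints above describe the loss at every $\mathbf w$, so they can be reused with any regularizer and any value of $C$. We ask the same of a competing program. Without such a requirement, the equation that fixes $\mathbf w$ at its optimal value would count as a formulation.

**Definition 3.1** *A* formulation *of size $s$ and arity $r$ is a system in $\mathbf w$, $\xi$ and finitely many auxiliary variables. It consists of any number of linear equalities and $s$ further constraints, each requiring a vector of at most $r$ affine functions of the variables to lie in a convex set. A formulation is*

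- linear *if each of the $s$ constraints is one linear inequality;*
- exact *if its feasible pairs $(\mathbf w,\xi)$ are those with $\xi\ge H(\mathbf w)$;*
- $\delta$-accurate *if the infimum of the feasible $\xi$ is within $\delta$ of $H(\mathbf w)$ whenever all node scores and table entries of $\mathbf w$ lie in $[-1,1]$.*

A formulation may depend on the training set in any way. It need not have a slack variable for each example, and one constraint may involve all the examples. Bounded arity includes three-dimensional second-order and exponential cones, as well as semidefinite blocks of bounded order.

We use a version of the factorization principle of Yannakakis (1991) and Gouveia et al. (2013).

**Lemma 3.2** *Consider a formulation of size $s$ and arity $r$. Let $q_\omega$ be finitely many feasible points, and let $\psi_{\mathbf y}$ be finitely many affine functions that are non-negative on the feasible set. Then the matrix with entry $\psi_{\mathbf y}(q_\omega)$ in row $\omega$ and column $\mathbf y$ is a sum of $s$ non-negative matrices of rank at most $r+1$ and one non-negative matrix with identical rows. If the formulation is linear, the $s$ matrices have rank at most one.*

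See Appendix A for the proof. Define the *energy* of $\mathbf w$ to be $\phi_{\mathbf w}(\mathbf y)=\max_{\mathbf y'}\theta_{\mathbf w}(\mathbf y')-\theta_{\mathbf w}(\mathbf y)$. Under Assumption 2.1, every function with minimum zero that is a sum of a constant, node terms and shared tables is an energy. We apply the lemma to the margin constraints

$$\psi_{\mathbf y}(\mathbf w,\xi)=\xi+\theta_{\mathbf w}(\mathbf y^*)-\theta_{\mathbf w}(\mathbf y)=\xi-H(\mathbf w)+\phi_{\mathbf w}(\mathbf y).\tag{1}$$

A *positive rectangle* of a matrix is a non-empty set of rows together with a non-empty set of columns on which all entries are positive.

**Corollary 3.3** *Form a matrix $\phi_\omega(\mathbf y)$ from finitely many energies and labelings, with a zero in every column. If there is an exact linear formulation of size $s$, then the positive entries are covered by at most $s$ positive rectangles.*

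**Proof** Apply Lemma 3.2 to Eq. (1) at points with $\xi=H(\mathbf w)$. The matrix with identical rows vanishes, because every column has a zero. The support of each remaining non-zero matrix is a positive rectangle. ∎

## 4. Sequences and trees

In a forest, the maximal cliques are the edges, and $s_0=K^2|\mathcal C|$.

**Theorem 4.1** *Suppose the training graph is a forest and Assumption 2.1 holds. Then every exact linear formulation has size at least $K(K-1)|\mathcal C|=(1-1/K)\,s_0$.*

See Appendix B.1 for the proof. The theorem places no restriction on the number of examples, their shapes, or their true labels.

The proof splits the labels into two random groups and uses a table that penalizes edges joining different groups. The node scores then shift this penalty onto one of the two directions of each edge, independently for different edges. Deciding whether an edge is penalized thus involves the edge and both of its labels. We show that one inequality cannot, on average, serve more than one such triple.

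These tables are close to associative, since they only encourage neighbors to have labels in the same group. Associative tables, which reward only equal labels, admit formulations with $O(K)$ inequalities per edge of a forest. This saving is lost once the grouping of the labels has to be learned.

## 5. Higher-order networks

We now turn to tables on cliques of any size $d\ge2$, as in Markov chains of order $d-1$.

**Definition 5.1** *Maximal cliques $c_1,\dots,c_N$ are* separated *if they are disjoint and no edge joins two of them.*

**Theorem 5.2** *Suppose Assumption 2.1 holds, $K\ge3$, and the training graph has $N$ separated maximal cliques of size $d$. Then every exact linear formulation has size at least $N(K-2)^d$.*

See Appendix B.2 for the proof. We describe the energies here, since the next section also uses them. For $A\in\{\pm1\}^d$, let $\nu(A)$ be the number of negative coordinates, and let $u(A)=\mathbb 1(\nu(A)=0)$. For a bit $b\in\{0,1\}$, set

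$$g(b,A)=u(A)+b\,(\nu(A)-1).$$

Then $g(0,A)=u(A)$ and $g(1,A)=\max(\nu(A)-1,0)$, so $0\le g\le d$.

Choose a bit $b_t$ for each clique $c_t$, and a map $\alpha_i:[K]\to\{\pm1\}$ for each position $i\le d$. We reserve two labels, $\bullet$ and $\circ$, and always take

$$\alpha_i(\bullet)=-1\ \text{ for all }i,\qquad \alpha_1(\circ)=-1,\qquad \alpha_i(\circ)=+1\ \text{ for }i\ge2.$$

Write $\alpha(\mathbf y_c)$ for the vector obtained by applying $\alpha_i$ to the $i$th label of $c$, and define

$$\phi(\mathbf y)=\sum_{c\in\mathcal C:\,|c|=d}u(\alpha(\mathbf y_c))+\sum_{t=1}^N b_t\big(\nu(\alpha(\mathbf y_{c_t}))-1\big).\tag{2}$$

The first sum uses one shared table, and the second consists of node terms and a constant. Since $g\ge0$, we have $\phi\ge0$.

Every maximal clique other than $c_1,\dots,c_N$ has a node outside their union, because it cannot meet two of them or lie inside one. Hence, if all nodes outside the union have label $\bullet$, then

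$$\phi(\mathbf y)=\sum_{t=1}^N g(b_t,\alpha(\mathbf y_{c_t})).\tag{3}$$

A clique labeled entirely with $\circ$ contributes zero to Eq. (3). So $\phi$ has minimum zero and is an energy. It arises from weights whose node scores and table entries lie in $\{0,-1\}$.

## 6. Approximate formulations

The proofs of Theorems 4.1 and 5.2 use labelings that are suboptimal at a single clique. An approximate formulation with a small error per label could ignore all such labelings. To rule it out, we must show that a small formulation errs at a constant fraction of the cliques *simultaneously*.

**Theorem 6.1** *For every $d\ge2$ and $r\ge1$ there is a constant $\gamma>0$ with the following property. Suppose Assumption 2.1 holds, $K\ge4$, and the training graph has $N\ge1$ separated maximal cliques of size $d$. Then every $(2^{-d-2}N)$-accurate formulation of arity $r$ has size*

$$s\ \ge\ \frac{\gamma\,NK^d}{\ln^{20d^2}(NK)}-2d\,(NK+K^d).$$

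See Appendix C for the proof. The subtracted term is of lower order when $N$ and $K$ are polynomially related. We have not optimized the power of the logarithm.

The proof shows that each constraint depends strongly on only polylogarithmically many of the random choices in Eq. (2). We then label all the cliques at random and construct a signed measure on energies that gives each clique a negative expected contribution. A given constraint can detect the signed measure only through $d$ coincidences among the labels, which have probability about $K^{-d}$. When this happens, we discard the few cliques on which that constraint depends strongly. With far fewer than $NK^d$ constraints, most cliques survive.

We can now compare both bounds with the factored QP.

**Corollary 6.2** *Suppose Assumption 2.1 holds and $K\ge3$. Let the training graph be triangulated, with all maximal cliques of size $d$ and each node in at most $q$ of them.*

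1. *Every exact linear formulation has size at least $(1-2/K)^d\,s_0/(dq)^2$.*
2. *Let $K\ge4$ and $\epsilon=2^{-d-2}/(d^3q^2)$. Every $\epsilon|\mathcal V|$-accurate formulation of arity $r$ has size at least*
$$\frac{\gamma\,s_0}{(dq)^2\ln^{20d^2}(|\mathcal V|K)}-2d\,(|\mathcal V|K+K^d).$$

**Proof** A maximal clique meets or is adjacent to at most $(dq)^2$ maximal cliques, including itself. A greedy choice therefore gives $N\ge|\mathcal C|/(dq)^2$ separated cliques. Also $N\le|\mathcal V|\le d|\mathcal C|\le d^3q^2N$. Apply Theorems 5.2 and 6.1. ∎

For fixed $d$ and $q$, the tolerance has the largest possible order. Bounded potentials have loss $O(|\mathcal V|)$, so the single equation $\xi=0$ is $O(|\mathcal V|)$-accurate.

## 7. Related work

### 7.1 Max-margin training and dynamic programming

The model and the factored QP are due to Taskar et al. Constraint generation (Tsochantaridis et al., 2004) builds a model of the loss that is accurate near the solution of one regularized problem. Our bounds do not apply to such a model.

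Special transition tables admit faster message passing (Felzenszwalb and Huttenlocher, 2006). For general tables, Backurs and Tzamos (2017) showed that the Viterbi algorithm is nearly optimal under conjectures about shortest paths and weighted cliques. Jerrum and Snir (1982) proved unconditional bounds for circuits over semirings. Neither result bounds the size of a linear or convex program.

### 7.2 Exact extended formulations

Rectangle covering goes back to Yannakakis (1991). It gives exponential bounds for the correlation polytope (Fiorini et al., 2015; Kaibel and Weltge, 2015), and our function $g$ borrows its pattern of zeros from the unique disjointness matrices used there. Aboulker et al. (2019) and Faenza et al. (2022) proved bounds that grow with tree-width. The difficulty in our setting has a different source, since it is already present at tree-width one.

A polynomial bound above the dimension has recently been reported for the spanning tree polytope (arXiv:2612.14834). Liu (2026) showed that extension complexity is not additive over Cartesian products, so bounds for separate examples cannot in general be summed.

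### 7.3 Approximate extended formulations

Braun et al. (2015) extended the factorization principle to approximations. Appendix C follows Chan et al. (2016) in splitting a non-negative function into a part on few variables and a remainder, and in testing both against a signed density. Lee et al. (2015) and Kothari et al. (2017) strengthened that method. These general theorems lose in the exponent, and they plant a hard instance on a small subset of the variables. We need the exact exponents in both $N$ and $K$, with an error spread over the whole training set.

Truncating a signed density to low degree is an idea from Barak et al. (2016), which Brown-Cohen and Raghavendra (2020) applied to linear programs for random constraint satisfaction. We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and a standard moment argument for non-negative polynomials (see Janson and Ruciński, 2002).

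## 8. Discussion

With a full-rank node kernel, sharing the clique tables greatly reduces the number of parameters but gives little reduction in the size of the max-margin program. On forests, the factored QP is within a factor $1-1/K$ of the best exact linear formulation. On the networks of Corollary 6.2, with $|\mathcal V|$ and $K$ polynomially related, a small constant error per label and convex constraints of bounded arity together save at most polylogarithmic factors.

Several questions remain open. We do not know whether the last $K$ inequalities per edge are needed, or whether the logarithms in Theorem 6.1 can be removed. Our bounds do not cover node features of low rank or large semidefinite blocks. For $d\ge3$, they are also weak when many cliques share the same few nodes. Any of these settings might allow a substantially smaller program.

## Appendix A. Proof of Lemma 3.2

Let $\mathcal L$ be the affine space defined by the equalities. Write the $j$th constraint as $L_j(q)\in B_j$, where $L_j$ is an affine map to $\mathbb R^r$ and $B_j$ is convex. Replace $B_j$ by the polytope $B_j'=\mathrm{conv}\{L_j(q_\omega)\}_\omega\subseteq B_j$. The new feasible set is a non-empty polyhedron that contains every $q_\omega$, and each $\psi_{\mathbf y}$ is non-negative on it.

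By the affine form of Farkas' lemma, on $\mathcal L$ we have

$$\psi_{\mathbf y}=c_{\mathbf y}+\sum_{j=1}^s f_{j,\mathbf y}\circ L_j,$$

where $c_{\mathbf y}\ge0$ and $f_{j,\mathbf y}$ is affine and non-negative on $B_j'$. The matrix $f_{j,\mathbf y}(L_j(q_\omega))$ is non-negative and has rank at most $r+1$.

For a linear formulation, apply Farkas' lemma to the original inequalities. The $j$th term is then a non-negative multiplier depending on $\mathbf y$, times the slack of inequality $j$ at $q_\omega$. ∎

## Appendix B. Exact formulations

Both proofs use the inequality $n\le2^{n-1}$ for integers $n\ge1$.

### B.1 Proof of Theorem 4.1

A row consists of a map $\alpha:[K]\to\{\pm1\}$ and a sign $b_e$ for each edge $e=(v,v')$. We draw all these signs independently and uniformly. The row has energy

$$\begin{aligned}\phi(\mathbf y)&=\sum_{e=(v,v')}\mathbb 1\big(\alpha(y_v)=b_e=-\alpha(y_{v'})\big)\\&=\frac14\sum_{e=(v,v')}\big[1+b_e\alpha(y_v)-b_e\alpha(y_{v'})-\alpha(y_v)\alpha(y_{v'})\big].\end{aligned}$$

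This is an energy because the pairwise term is the same on every edge, and $\phi$ is non-negative and vanishes on constant labelings.

A column is a triple $(e,k,k')$ with $e=(v,v')$ and $k\ne k'$. Its labeling gives $k$ to the component of $v$ after $e$ is deleted, and $k'$ to all other nodes. Only $e$ has different labels at its ends, so the entry is

$$\mathbb 1\big(\alpha(k)=b_e=-\alpha(k')\big).$$

Give each entry a mass equal to the probability of its row. The positive entries of each column have mass $1/4$, so their total mass is $K(K-1)|\mathcal C|/4$. By Corollary 3.3, it suffices to show that every positive rectangle has mass at most $1/4$.

Suppose the columns of the rectangle involve $p$ distinct edges, and let $\pi$ be the probability of its set of rows. For one of these edges $e$, let $R_e$ be the set of pairs $(k,k')$ that occur with it. Let $I$ and $I'$ be the sets of first and second coordinates of these pairs.

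In every row of the rectangle, $\alpha$ equals $b_e$ on $I$ and $-b_e$ on $I'$. Hence $I$ and $I'$ are disjoint, and $\alpha$ lies in an event of probability $2^{1-|I|-|I'|}$. Given $\alpha$, the signs of all $p$ edges are determined. Therefore

$$\pi\,|R_e|\ \le\ 2^{-p}\,2^{1-|I|-|I'|}\,|I|\,|I'|\ \le\ 2^{-p-1}.$$

Summing over the $p$ edges, the mass of the rectangle is at most $p\,2^{-p-1}\le1/4$. ∎

### B.2 Proof of Theorem 5.2

The rows are the energies in Eq. (2). We draw the bits $b_t$ and the signs $\alpha_i(k)$ of the $K-2$ unreserved labels independently and uniformly.

A column consists of an index $t$ and a tuple $\mathbf k$ of $d$ unreserved labels. Its labeling puts $\mathbf k$ on $c_t$, the label $\circ$ on the other separated cliques, and $\bullet$ elsewhere. By Eq. (3), the entry is $g(b_t,\alpha(\mathbf k))$. Every column has a zero.

Call an entry *marked* if $b_t=0$ and $u(\alpha(\mathbf k))=1$. Marked entries are positive, and their total mass is $N(K-2)^d\,2^{-d-1}$. It suffices to show that the marked entries of a positive rectangle have mass at most $2^{-d-1}$.

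Suppose the columns of the rectangle involve $p$ indices. The values $g(0,A)$ and $g(1,A)$ are never both positive. So, given $\alpha$, the bits of these $p$ indices are determined in any row of the rectangle.

Fix one such index $t$. Let $R_t$ be its set of tuples, and let $n_i$ be the number of labels occurring in position $i$ of these tuples. If a row of the rectangle has a marked entry with index $t$, then $b_t=0$. Positivity then forces $u(\alpha(\mathbf k))=1$ for all $\mathbf k\in R_t$, an event of probability $2^{-\sum_in_i}$. The marked entries with index $t$ thus have mass at most

$$2^{-p}\,|R_t|\,2^{-\sum_in_i}\ \le\ 2^{-p}\prod_{i=1}^d n_i2^{-n_i}\ \le\ 2^{-p-d}.$$

Summing over $t$ gives at most $p\,2^{-p-d}\le2^{-d-1}$. ∎

## Appendix C. Approximate formulations: Proof of Theorem 6.1

### C.1 Two inequalities

Consider finitely many independent two-valued random variables, where each value has probability at least $\lambda$. Standardize each variable to mean zero and variance one. The products of distinct standardized variables form an orthonormal basis. The *degree* of a basis function $\chi$ is its number of factors, and we write $\widehat F(\chi)=\mathbf E[F\chi]$.

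**Theorem C.1 (Hypercontractivity; O'Donnell, 2014, Ch. 10)** *If $f$ is a linear combination of basis functions of degree at most $k$, then $\|f\|_p\le(p/\lambda)^{k/2}\|f\|_2$ for all $p\ge2$.*

We need the following standard consequence.

**Lemma C.2** *If $p\ge2$, $0\le F\le e^p$ and $\mathbf EF=1$, then $\sum_{\deg\chi\le k}\widehat F(\chi)^2\le e^2(p/\lambda)^k$.*

**Proof** Let $f$ be the part of $F$ of degree at most $k$. We have $\|F\|_{p/(p-1)}\le\|F\|_\infty^{1/p}\le e$. By Hölder's inequality and Theorem C.1, $\|f\|_2^2=\mathbf E[Ff]\le e\,(p/\lambda)^{k/2}\|f\|_2$. ∎

### C.2 Parameters

Let $\delta=2^{-d-2}N$, $\ell=\ln(NK)$ and $s'=s+2dNK+2K^d+2$. Since $s'\le s+2d(NK+K^d)$, it suffices to derive a contradiction from

$$s'<\gamma NK^d/\ell^{20d^2}\tag{4}$$

for a small enough $\gamma\le1$. Eq. (4) gives $s'\le NK^d$. Since $s'\ge N$, it also gives $K\ge\gamma^{-1/d}\ell^{20d}$. Set

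$$n=\Big\lfloor\frac{K-2}2\Big\rfloor\ge\frac K5,\qquad\lambda=2^{1-d},\qquad\eta=\frac{2^{-d}}{20d},\qquad\mu=\frac{\eta}{s'(dN+1)^{2d}}.$$

Let $p\ge2$ be the least integer with $e^p\ge\max\{2dN/\mu,\ 4(r+1)s'\}$, and set

$$\Gamma=e^2(p/\lambda)^{4d},\qquad\beta=\frac{\eta^2}{2e(r+1)^2(4p)^{2d}},\qquad\tau=\frac{\beta}{(2dp+1)^{2d}},\qquad h=\frac{4d(r+1)\Gamma}{\tau}.$$

With constants depending only on $d$ and $r$, we have $p=O(\ell)$, $\Gamma/\beta=O(\ell^{6d})$ and $h=O(\ell^{8d})$. Since $8d(2d+1)\le20d^2$, a small enough $\gamma$ ensures

$$2^{2d^2}\Gamma/n\le\beta\qquad\text{and}\qquad 2s'h\,(dh^2/n)^d\le\eta N/2.\tag{5}$$

### C.3 The factorization

Name $2n$ of the unreserved labels $\pm1,\dots,\pm n$, and treat any remaining label like $\bullet$. A row $\omega$ consists of independent variables of two kinds: bits $b_t$ with $\Pr(b_t=1)=\lambda$, and uniform signs $a_{i,k}$ for $i\le d$ and $k\le n$. Put $\alpha_i(\pm k)=\pm a_{i,k}$. Let $\phi_\omega$ be the energy in Eq. (2), and $\mathbf w_\omega$ the corresponding weights. We write $\mathbf E_\omega$ for expectation over rows.

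We add constraints to the formulation. Equalities set to zero all tables other than $W_d$ and all node scores outside $c_1,\dots,c_N$. A further $2dNK+2K^d$ inequalities confine the remaining scores and entries to $[-1,1]$.

By $\delta$-accuracy and Eq. (1), $\psi_{\mathbf y}+\delta$ is non-negative on the new feasible set. Moreover, each $\mathbf w_\omega$ extends to a feasible point with $-\delta\le\xi-H(\mathbf w_\omega)\le2\delta$. At this point, $\psi_{\mathbf y}+\delta=\phi_\omega(\mathbf y)+\Delta_\omega$ with $0\le\Delta_\omega\le3\delta$. Apply Lemma 3.2 and add the non-negative matrix with entries $3\delta-\Delta_\omega$, which has rank at most one. We obtain

$$\phi_\omega(\mathbf y)+3\delta=\sum_{j=1}^{s'}G_{j,\mathbf y}(\omega).\tag{6}$$

For each $j$, the functions $G_{j,\mathbf y}$ are non-negative and span a space of dimension at most $r+1$.

We use only labelings that have $\bullet$ outside the separated cliques and labels in $\{\pm1,\dots,\pm n\}$ inside them. Call a pair $(t,i)\in[N]\times[d]$ a *slot*. Write its label as $\sigma_{t,i}k_{t,i}$, with *sign* $\sigma_{t,i}\in\{\pm1\}$ and *index* $k_{t,i}\in[n]$. By Eq. (3),

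$$\phi_\omega(\mathbf y)=\sum_t g(b_t,A_t),\qquad A_{t,i}=\sigma_{t,i}\,a_{i,k_{t,i}}.$$

In particular, the left side of Eq. (6) is at most $2dN$.

Let $\mathcal F_j$ be the set of normalized functions $G_{j,\mathbf y}/\mathbf E_\omega G_{j,\mathbf y}$, over all such labelings with $\mathbf E_\omega G_{j,\mathbf y}\ge\mu$. Each has mean one and is at most $2dN/\mu\le e^p$. By Lemma C.2,

$$\sum_{\deg\chi\le4d}\widehat F(\chi)^2\le\Gamma\qquad\text{for all }F\in\mathcal F_j.\tag{7}$$

Choose a basis $\mathcal B_j\subseteq\mathcal F_j$ of the span of $\mathcal F_j$ with the largest absolute determinant. It has at most $r+1$ members. By Cramer's rule, every $F\in\mathcal F_j$ is a combination of them with coefficients in $[-1,1]$.

Let $J_j$ be the set of row variables that occur in some $\chi$ of degree at most $4d$ with $\widehat F(\chi)^2>\tau$ for some $F\in\mathcal B_j$. By Eq. (7), $|J_j|\le h$. The sets $\mathcal B_j$ and $J_j$ are now fixed, before any labeling is chosen.

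### C.4 A signed density

Let $\rho(z)=(z-\lambda)/\sqrt{\lambda(1-\lambda)}$, and define

$$D(b,A)=1+\rho(b)\,\rho(2u(A)).$$

**Lemma C.3** *Let $\Pr(b=1)=\lambda$, and let $A$ be uniform and independent of $b$. Then $\mathbf E[g(b,A)D(b,A)]=-2^{-d}$. Moreover, averaging $D$ over any one coordinate of $A$ gives a non-negative function.*

**Proof** For fixed $A$, we have $\mathbf E_bD=1$ and $\mathbf E_b[bD]=2u(A)$. Hence $\mathbf E_b[gD]=u+2u(\nu-1)=-u$, whose mean is $-2^{-d}$.

Averaging over one coordinate replaces $2u(A)$ by the indicator $u'$ that the other coordinates are all positive. The function $1+\rho(b)\rho(u')$ is zero when $b\ne u'$ and positive when $b=u'$. ∎

Now draw all indices and signs of the labeling independently and uniformly. For a set $P$ of slots, let $S(P)$ be the set of $t$ that occur in it, and put

$$\sigma_P=\prod_{(t,i)\in P}\sigma_{t,i},\qquad\chi_P=\prod_{t\in S(P)}\rho(b_t)\prod_{(t,i)\in P}a_{i,k_{t,i}}.$$

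After cancelling repeated variables in pairs, $\chi_P$ is a basis function of degree at most $2|P|$. It is determined by the indices of the slots in $P$.

Since $2u(A)=\lambda\prod_i(1+A_i)$, for every $T\subseteq[N]$ we have

$$\prod_{t\in T}D(b_t,A_t)=\sum_{P\subseteq T\times[d]}\kappa^{|S(P)|}\sigma_P\chi_P,\qquad\kappa=\sqrt{\frac{\lambda}{1-\lambda}}\le1.\tag{8}$$

Let $D_T$ be the sum in Eq. (8) restricted to $|P|\le2d$. Each term is at most one in absolute value, because $\kappa|\rho(b)|\le1$. Hence

$$\|D_T\|_\infty\le(dN+1)^{2d}.\tag{9}$$

### C.5 Discarding cliques

Fix $J=J_j$. A slot $(t,i)$ with $b_t\in J$ is *exposed* if $a_{i,k_{t,i}}\in J$, or if $k_{t,i}=k_{t',i}$ for some $t'\ne t$ with $b_{t'}\in J$. We call $J$ *bad* if all $d$ slots of some $t$ are exposed, or if more than $2d$ slots are exposed. Define

$$T=\{t:\ b_t\text{ lies in no bad }J_j\}.$$

This set depends on the indices but not on the signs.

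**Lemma C.4** *With probability at least $1/2$, $|T|\ge(1-\eta)N$.*

**Proof** Fix $J$ and a $t$ with $b_t\in J$. Given the indices of the other cliques, the slots of $t$ are exposed independently, each with probability at most $h/n$. So the first kind of bad event has probability at most $h(h/n)^d$.

For the second kind, reveal the indices of the at most $dh$ slots with $b_t\in J$ one at a time. Call a slot a *hit* if its variable $a_{i,k_{t,i}}$ lies in $J$ or belongs to an earlier slot. Each slot is a hit with conditional probability at most $h/n$. An exposed slot that is not a hit is the first occurrence of a variable that later produces a hit. Hence there are at most twice as many exposed slots as hits. More than $2d$ exposed slots therefore require at least $d$ hits, which has probability at most $(dh)^d(h/n)^d$.

Thus $J$ is bad with probability at most $2(dh^2/n)^d$, and it then removes at most $h$ cliques. By Eq. (5), the expected number of cliques removed by all the $J_j$ is at most $\eta N/2$. Markov's inequality completes the proof. ∎

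Write $\mathbf E_\omega[\,\cdot\mid J]$ for the average over the row variables outside $J$. This operation keeps the basis functions whose variables all lie in $J$ and sends the others to zero.

**Lemma C.5** *For every choice of indices and signs, and every $j$, $\mathbf E_\omega[D_T\mid J_j]\ge0$.*

**Proof** If $J=J_j$ is bad, then no $t\in T$ has $b_t\in J$, and the conditional expectation equals $1$.

Suppose $J$ is not bad. If all variables of $\chi_P$ lie in $J$, then every slot of $P$ is exposed, since its variable either lies in $J$ or cancels. Hence $|P|\le2d$. The truncation therefore has no effect on the conditional expectation:

$$\mathbf E_\omega[D_T\mid J]=\mathbf E_\omega\Big[\prod_{t\in T}D(b_t,A_t)\ \Big|\ J\Big].$$

First average over the bits $b_t\notin J$, which turns their factors into $1$. Each remaining factor has an unexposed slot. The variable of that slot lies outside $J$ and occurs in no other remaining factor. Averaging over one such variable per factor leaves a product of non-negative functions, by Lemma C.3. Further averaging preserves non-negativity. ∎

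### C.6 The remainder

For a function $F$ of the row, define

$$\Lambda_j(F)=\mathbf E_\omega\big[F\,(D_T-\mathbf E_\omega[D_T\mid J_j])\big]=\sum_P\kappa^{|S(P)|}\sigma_P\widehat F(\chi_P).$$

The sum is over those $P\subseteq T\times[d]$ with $|P|\le2d$ for which $\chi_P$ has a variable outside $J_j$.

**Lemma C.6** *With probability at least $3/4$, $|\Lambda_j(F)|\le\eta$ for all $j$ and all $F\in\mathcal F_j$.*

**Proof** In this proof, expectations are over the labeling. Fix $j$ and $F\in\mathcal B_j$. For each set $P$ of slots with $1\le|P|\le2d$, let

$$Z_P=\widehat F(\chi_P)^2\,\mathbb 1\big(\widehat F(\chi_P)^2\le\tau\big),\qquad Z=\sum_PZ_P.$$

Given the indices, $\Lambda_j(F)$ is a multilinear polynomial of degree at most $2d$ in the signs. By the definition of $J_j$, its squared coefficients sum to at most $Z$. Theorem C.1 gives

$$\mathbf E\,\Lambda_j(F)^{2p}\le(4p)^{2dp}\,\mathbf E\,Z^p.\tag{10}$$

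To bound this moment, condition on the indices in any set $R$ of at most $2dp$ slots. The sets $P\subseteq R$ contribute at most $(2dp+1)^{2d}\tau=\beta$ to $Z$.

Any other $P$ has a slot outside $R$. With all other indices fixed, the $n$ values of that slot's index give distinct functions $\chi_P$. So $\chi_P$ equals a given $\chi$ with conditional probability at most $1/n$. A given $\chi$ determines $S(P)$, which has at most $2d$ elements, so it can arise from at most $2^{2d^2}$ sets $P$. By Eqs. (7) and (5), these sets contribute at most $2^{2d^2}\Gamma/n\le\beta$ in conditional expectation.

The conditional expectation of $Z$ is therefore at most $2\beta$. A product $Z_{P_1}\cdots Z_{P_m}$ with $m<p$ depends on at most $2dp$ slots. Conditioning on those slots and summing over $P_1,\dots,P_m$ gives $\mathbf EZ^{m+1}\le2\beta\,\mathbf EZ^m$. Hence $\mathbf EZ^p\le(2\beta)^p$.

By Eq. (10), the definition of $\beta$ and Markov's inequality,

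$$\Pr\big(|\Lambda_j(F)|>\eta/(r+1)\big)\le e^{-p}.$$

There are at most $(r+1)s'\le e^p/4$ pairs $(j,F)$ with $F\in\mathcal B_j$. So with probability at least $3/4$, none of them exceeds this threshold. The bound for all of $\mathcal F_j$ follows from the linearity of $\Lambda_j$ and the choice of $\mathcal B_j$. ∎

### C.7 Conclusion

Fix a labeling $\mathbf y$ for which the conclusions of Lemmas C.4 and C.6 both hold. We multiply Eq. (6) by $D_T$ and take expectations over $\omega$.

**Right side.** By Eq. (9), the terms with $\mathbf E_\omega G_{j,\mathbf y}<\mu$ contribute at least $-s'\mu(dN+1)^{2d}=-\eta$ in total. For every other term, Lemmas C.5 and C.6 give

$$\mathbf E_\omega[G_{j,\mathbf y}D_T]\ge-\eta\,\mathbf E_\omega G_{j,\mathbf y}.$$

The means $\mathbf E_\omega G_{j,\mathbf y}$ sum to at most $2dN$. So the right side is at least $-(2d+1)\eta N$.

**Left side.** Every non-empty $P$ contributes a factor $\rho(b_t)$ of mean zero, so $\mathbf E_\omega D_T=1$. For the same reason, only the sets with $S(P)\subseteq\{t\}$ contribute to $\mathbf E_\omega[g(b_t,A_t)D_T]$.

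For $t\in T$, all these sets survive the truncation, and their terms sum to $D(b_t,A_t)$. The vector $A_t$ is uniform, so Lemma C.3 gives the value $-2^{-d}$. For $t\notin T$, the value is $\mathbf E_\omega\,g(b_t,A_t)\le d$. So the left side is at most $3\delta-2^{-d}(1-\eta)N+d\eta N$.

Comparing the two sides, and using $1+2^{-d}\le d$, we obtain

$$3\delta\ \ge\ (2^{-d}-4d\eta)N=\tfrac45\,2^{-d}N.$$

But $3\delta=\frac34\,2^{-d}N$. This contradiction refutes Eq. (4) and proves the theorem. ∎

## References

P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters*, 47, 2019.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

A. Backurs and C. Tzamos. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. In *Proc. ICML*, 2017.

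B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. In *Proc. FOCS*, 2016.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015.

J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proc. SODA*, 2020.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Mathematical Programming*, 191, 2022.

P. Felzenszwalb and D. Huttenlocher. Efficient belief propagation for early vision. *International Journal of Computer Vision*, 70, 2006.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

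J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

S. Janson and A. Ruciński. The infamous upper tail. *Random Structures and Algorithms*, 20, 2002.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete and Computational Geometry*, 53, 2015.

P. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

M. Liu. Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631, 2026.

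*A near-cubic lower bound on the extension complexity of the spanning tree polytope.* arXiv:2612.14834, 2026.

R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

B. Taskar, C. Guestrin, V. Chatalbashev, and D. Koller. Max-margin Markov networks. Journal-length manuscript.

I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *Proc. ICML*, 2004.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
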